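# Continuity Criteria and Sharp Error Bounds for Vector Variational Inequalities via Variable Scalarization Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional vector variational inequalities with continuous data and continuously moving closed convex constraint sets are considered. The Pareto solution mapping is shown to be lower semicontinuous if the unperturbed components are pseudomonotone and one of them is strictly pseudomonotone. If all are strictly pseudomonotone, the mapping is Hausdorff continuous when the constraint set is bounded, and also when the solution set is nonempty and bounded and the perturbed components are pseudomonotone. Neither polyhedrality nor a condition on weighted sums is needed. This strengthens a theorem of Zuo, Wei, and Chen, whose assertion of Berge upper semicontinuity is shown to be false. The proofs use two weaker vector conditions which, for pseudomonotone components, are also necessary for the respective conclusions to hold on all compact convex subsets under all continuous perturbations. For a fixed compact convex constraint set, an exact criterion is given without monotonicity. Finally, the mappings that admit a regularized gap error bound with a prescribed constant on all closed convex subsets are characterized, and a Hölder estimate with optimal exponent is derived for strongly pseudomonotone components.

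## 1. Introduction

Vector variational inequalities (VVIs), which go back to Giannessi [1], include the first-order conditions of multiobjective optimization. A basic question is whether their solution sets depend continuously on the data. It is harder for Pareto solutions than for weak Pareto solutions, because the former need not form a closed set.

The usual approach fixes a weight $\xi$, proves that the solutions of the variational inequality for $\sum_i\xi_iF_i$ are lower semicontinuous in the parameter, and takes a union over $\xi$. Cheng and Zhu [2] treated weak solutions in this way. For Pareto solutions under strict monotonicity, Gong and Yao [3] combined it with a density theorem, and Chen and Li [4] with polyhedrality. Wang and Huang [5] considered weak solutions under a form of strict pseudomonotonicity. The result closest to this paper is that of Zuo, Wei, and Chen [6, Theorem 16]. It asserts that the Pareto solution mapping is lower and upper semicontinuous if the constraint set is a fixed polyhedron and, at every parameter, all weighted sums are strictly pseudomonotone, the positively weighted problems are solvable, and the solution set is bounded.

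Other authors replace strict monotonicity by hypotheses involving the scalarized solution sets [7–9], or use degree conditions [10]. For weak solutions, Zhong and Huang [11] characterize Hausdorff lower semicontinuity through the gap functions of the perturbed problems.

Pseudomonotonicity is not preserved by sums, and a stable Pareto solution need not be followed by any fixed weight (Example 16). We therefore treat the weight as an unknown. This shows that, on a compact convex set, every feasible point is dominated, in a first-order sense, by a weak solution (Lemma 6). The consequences for continuity are as follows.

1. Lower semicontinuity holds on moving closed convex sets under a vector pseudomonotonicity condition at the reference parameter only. Pseudomonotone components, one of them strictly pseudomonotone, suffice. A stronger condition, satisfied by strictly pseudomonotone components, gives Hausdorff continuity if the constraint set is bounded. It also does so if the solution set is nonempty and bounded and the nearby problems are pseudomonotone (Theorem 14).
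2. For pseudomonotone components, both conditions are necessary if the conclusions are to hold on all compact convex subsets and for all continuous perturbations (Theorem 19).
3. For one compact convex set and arbitrary continuous components, there are exact criteria involving only the unperturbed data (Theorem 18).

The use of Hausdorff continuity is essential: the upper semicontinuity asserted in [6, Theorem 16] is false (Example 10).

Several ideas have precedents. Determining weights by a fixed point argument is Negishi's method in equilibrium theory [12]. Deriving lower semicontinuity from domination and strict efficiency is familiar in vector optimization; see Bednarczuk [13]. Shrinking the set of weights is the dual form of Henig's cone enlargement [14].

The same lemma yields error bounds. The regularized gap bounds of [15–17] assume strong monotonicity. Those of [6] assume either that all weighted sums are strongly pseudomonotone, or that the components are strongly pseudomonotone and have a common solution, which forces uniqueness. We remove the common solution and find the exact condition for a bound with a prescribed constant on all closed convex subsets (Theorem 24). We also estimate the Hausdorff distance between solution sets when just one of the two problems has strongly pseudomonotone components (Theorem 26). Earlier Hölder estimates appear in [18] for strongly monotone VVIs and in [19] for strongly pseudomonotone vector equilibria.

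Section 2 contains the definitions and the domination lemma. Section 3 treats continuity, Section 4 treats error bounds, and Section 5 concludes.

## 2. Preliminaries

Throughout, constraint sets $K\subset\mathbb R^n$ are nonempty, closed, and convex, and the components $F_i:K\to\mathbb R^n$ of $F=(F_1,\dots,F_p)$ are continuous. Put
$$F(x)(v):=(\langle F_1(x),v\rangle,\dots,\langle F_p(x),v\rangle),\qquad C:=\mathbb R^p_+.$$
Let $\Sigma$ be the unit simplex in $C$, let $\Sigma^+:=\Sigma\cap\operatorname{int}C$, and let $e:=(1/p,\dots,1/p)$. For $\xi\in\Sigma$ write $f_\xi:=\sum_i\xi_iF_i$. Balls $B(x,r)$ are closed, $d_H$ is the Hausdorff distance, and $\operatorname{dist}(x,\emptyset)=+\infty$.

The sets of Pareto, weak, scalarized, and proper solutions are
$$\begin{aligned}
S(F,K)&:=\{x\in K: F(x)(x-y)\notin C\setminus\{0\}\ \ \forall y\in K\},\\
S^w(F,K)&:=\{x\in K: F(x)(x-y)\notin \operatorname{int}C\ \ \forall y\in K\},\\
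S_\xi(F,K)&:=\{x\in K:\langle f_\xi(x),y-x\rangle\ge0\ \ \forall y\in K\},\\
S^+(F,K)&:=\textstyle\bigcup_{\xi\in\Sigma^+}S_\xi(F,K).
\end{aligned}$$

**Lemma 1** (see [18]). *One has*
$$S^+(F,K)\subseteq S(F,K)\subseteq S^w(F,K)=\bigcup_{\xi\in\Sigma}S_\xi(F,K).$$

*Remark 2.* Membership of $x\in K$ in any of these sets depends on $K$ only through the cone generated by $K-x$. It is therefore unchanged if $K$ is replaced by $K\cap B$, where $B$ is a ball with $x\in\operatorname{int}B$.

Following [20], a map $h$ is *pseudomonotone* on a convex set $D$ if, for distinct $x,y\in D$, the inequality $\langle h(x),y-x\rangle\ge0$ implies $\langle h(y),y-x\rangle\ge0$. It is *strictly pseudomonotone* if the conclusion holds with "$>0$", and *strongly pseudomonotone with modulus $c>0$* if it holds with "$\ge c\|y-x\|^2$". In [6], $F$ is called *strictly $\xi$-pseudomonotone* if every $f_\xi$ is strictly pseudomonotone.

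Vector conditions of the following type occur under various names; compare [21].

**Definition 3.** The mapping $F$ is *$C$-pseudomonotone*, *semistrictly $C$-pseudomonotone*, or *strictly $C$-pseudomonotone* on $D$ if, respectively, for all distinct $x,y\in D$,
$$F(x)(y-x)\in\operatorname{int}C\ \Longrightarrow\ F(y)(y-x)\in\operatorname{int}C,\tag{1}$$
$$F(x)(y-x)\in C\ \Longrightarrow\ F(y)(y-x)\in C\setminus\{0\},\tag{2}$$
$$F(x)(y-x)\in C\ \Longrightarrow\ F(y)(y-x)\in\operatorname{int}C.\tag{3}$$

*Remark 4.* Condition (3) implies (1) and (2). If all $F_i$ are pseudomonotone, (1) holds by contraposition. If in addition one $F_i$ is strictly pseudomonotone, (2) holds. If all are strictly pseudomonotone, (3) holds. In particular, strict $\xi$-pseudomonotonicity implies (3). The converse fails.

*Example 5.* Let $K=[-1,4]$, $F_1(x)=\min\{x,1\}$, and $F_2(x)=\max\{x-3,-1\}$. Suppose that $F_1(x)(y-x)\ge0$. If $y>x$, then $x\ge0$ and $F_1(y)\ge(y-x)/4$. If $y<x$, then $x\le0$ and $F_1(y)\le y-x$. Thus $F_1$ is strongly pseudomonotone with modulus $1/4$, and so is $F_2(x)=-F_1(3-x)$. But $F_1+F_2$ vanishes on $[1,2]$, so $F$ is not strictly $\xi$-pseudomonotone. Here $S(F,K)=\,]0,3[$ and $S^w(F,K)=[0,3]$.

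We say that $z$ *dominates* $x$ if $F(z)(x-z)\in C$. When the $F_i$ are gradients of convex objectives, this implies that $z$ is at least as good as $x$ in every objective. The next lemma requires no monotonicity.

**Lemma 6.** *Let $K$ be bounded, let $\Gamma\subseteq\Sigma$ be nonempty, closed, and convex, and let $\pi:K\to K$ be continuous. Then there are $\xi\in\Gamma$ and $z\in S_\xi(F,K)$ such that*
$$\langle f_\eta(z),\pi(z)-z\rangle\ge0\qquad\forall\eta\in\Gamma.$$
*In particular, every $x\in K$ is dominated by a weak solution.*

*Proof.* By the Hartman–Stampacchia theorem [22], the variational inequality of a continuous map on a nonempty compact convex subset of a Euclidean space has a solution. Apply this on $K\times\Gamma$ to
$$(z,\xi)\longmapsto\big(f_\xi(z),\ F(z)(\pi(z)-z)\big).$$
At a solution $(z,\xi)$, varying the first variable gives $z\in S_\xi(F,K)$. Varying the second then gives
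$$\langle f_\eta(z),\pi(z)-z\rangle\ge\langle f_\xi(z),\pi(z)-z\rangle\ge0\qquad\forall\eta\in\Gamma.$$
For the last assertion take $\Gamma=\Sigma$ and $\pi\equiv x$. □

**Definition 7.** Let $x\in K$.

(i) The point $x$ is *determinate* if there is a nonempty closed convex $\Gamma\subseteq\Sigma$ such that no $z\ne x$ satisfies
$$z\in\bigcup_{\xi\in\Gamma}S_\xi(F,K),\qquad \langle f_\eta(z),x-z\rangle\ge0\quad\forall\eta\in\Gamma.\tag{4}$$

(ii) The point $x$ is *removable* if there is $r>0$ such that, for every $\varepsilon>0$, some continuous $\pi:K\cap B(x,r)\to K$ satisfies
$$\langle F_i(u),\pi(u)-u\rangle<\varepsilon\|\pi(u)-u\|\qquad\forall u\in K\cap B(x,r),\ \forall i.\tag{5}$$

A point dominated by no other weak solution is determinate, with $\Gamma=\Sigma$. So is $x$ when $S_\xi(F,K)=\{x\}$, with $\Gamma=\{\xi\}$. Note that (5) forces $\pi(u)\ne u$.

**Definition 8.** Let $\Omega$ be a subset of a Euclidean space. At $\mu_0\in\Omega$, a mapping $T:\Omega\rightrightarrows\mathbb R^n$ is

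- *lower semicontinuous* (l.s.c.) if $\operatorname{dist}(x,T(\mu))\to0$ as $\mu\to\mu_0$, for every $x\in T(\mu_0)$;
- *upper semicontinuous* (u.s.c.) if each open set containing $T(\mu_0)$ contains $T(\mu)$ for $\mu$ near $\mu_0$;
- *closed* if $\mu_k\to\mu_0$, $x_k\in T(\mu_k)$, and $x_k\to x$ imply $x\in T(\mu_0)$;
- *locally bounded* if one ball contains $T(\mu)$ for all $\mu$ near $\mu_0$;
- *Hausdorff continuous* if its values near $\mu_0$ are nonempty and $d_H(T(\mu),T(\mu_0))\to0$ as $\mu\to\mu_0$.

## 3. Continuity Results

All parametric problems in this section satisfy the following assumption.

**(H)** The sets $K(\mu)$, $\mu\in\Omega$, are nonempty, closed, and convex. The mapping $K(\cdot)$ is l.s.c. and closed at $\mu_0$. Each $F_i(\cdot,\cdot)$ is continuous on $\{(x,\mu):x\in K(\mu)\}$.

Write $S(\mu):=S(F(\cdot,\mu),K(\mu))$, and define $S^w(\mu)$, $S_\xi(\mu)$, and $S^+(\mu)$ likewise. Domination and determinacy refer to the problem at $\mu_0$.

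**Lemma 9.** (a) *If $\mu_k\to\mu_0$, $\xi^k\to\xi$, $z_k\in S_{\xi^k}(\mu_k)$, and $z_k\to z$, then $z\in S_\xi(\mu_0)$. Hence $S^w(\cdot)$ is closed at $\mu_0$, and it is u.s.c. there if it is locally bounded.*

(b) *If $K(\mu_0)$ is bounded, then $K(\cdot)$ is locally bounded at $\mu_0$.*

(c) *If $x\in K(\mu_0)$, the sets $K(\mu)\cap B(x,1)$ satisfy* (H) *on a neighborhood of $\mu_0$.*

*Proof.* (a) We have $z\in K(\mu_0)$. Given $y\in K(\mu_0)$, choose $y_k\in K(\mu_k)$ with $y_k\to y$ and pass to the limit in $\langle f_{\xi^k}(z_k,\mu_k),y_k-z_k\rangle\ge0$. The remaining claims follow from Lemma 1 and compactness.

(b) Let $\|x\|<R$ on $K(\mu_0)$. For $\mu$ near $\mu_0$, the set $K(\mu)$ has a point of norm less than $R$, by lower semicontinuity, and none of norm $R$, by closedness. Being convex, it lies in $B(0,R)$.

(c) Closedness is clear. Every point of $K(\mu_0)\cap\operatorname{int}B(x,1)$ is approximated by points of the truncated sets, and such points are dense in $K(\mu_0)\cap B(x,1)$. □

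We first show that upper semicontinuity of $S(\cdot)$ cannot be expected.

*Example 10.* Let $K=[-2,2]$, $\Omega=[-1/2,1/2]$, $F_1(x,\mu)=x-\mu$, and $F_2(x,\mu)=x-\mu-1$. The components are strongly monotone, and all hypotheses of [6, Theorem 16] hold. However, $S(\mu)=\,]\mu,\mu+1[$. The open set $]0,1[$ contains $S(0)$ but no other $S(\mu)$, so $S(\cdot)$ is not u.s.c. at $0$. In the proof in [6], the weight $\xi'$ depends on the index of the sequence but is treated as constant.

Let $L$ be the set of all $x$ such that $\operatorname{dist}(x,S^+(\mu_k))\to0$ for every sequence $\mu_k\to\mu_0$. This set is closed, and the constant sequence shows that
$$L\subseteq\operatorname{cl}S^+(\mu_0)\subseteq S^w(\mu_0).\tag{6}$$

**Lemma 11.** *A point $x\in K(\mu_0)$ belongs to $L$ in each of the following cases:*

(i) *$K(\mu_0)$ is bounded and $x$ is determinate;*

(ii) *no point of $K(\mu_0)\setminus\{x\}$ dominates $x$.*

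*Proof.* (i) Let $\Gamma$ be as in Definition 7 and let $\mu_k\to\mu_0$. Choose $x_k\in K(\mu_k)$ with $x_k\to x$, and put
$$\Gamma_k:=(1-1/k)\Gamma+e/k\subseteq\Sigma^+.$$
By Lemma 9(b) we may assume that the sets $K(\mu_k)$ lie in one ball. Lemma 6, with $\pi\equiv x_k$, gives $\xi^k\in\Gamma_k$ and $z_k\in S_{\xi^k}(\mu_k)\subseteq S^+(\mu_k)$ such that
$$\langle f_\eta(z_k,\mu_k),x_k-z_k\rangle\ge0\qquad\forall\eta\in\Gamma_k.$$
Every cluster point of $(\xi^k)$ lies in $\Gamma$. By Lemma 9(a) and continuity, every cluster point $z$ of the bounded sequence $(z_k)$ satisfies (4) at $\mu_0$. Hence $z_k\to x$.

(ii) For the problem on $K(\mu_0)\cap B(x,1)$, the point $x$ is determinate with $\Gamma=\Sigma$. By (i) and Lemma 9(c), proper solutions of the truncated problems converge to $x$ along any sequence $\mu_k\to\mu_0$. By Remark 2 they eventually belong to $S^+(\mu_k)$. □

**Lemma 12.** (a) *If $S(\mu_0)\subseteq L$, then $S(\cdot)$ is l.s.c. at $\mu_0$. The same holds with $S^w$ in place of $S$.*

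(b) *Suppose that $\emptyset\ne S^w(\mu_0)\subseteq L$ and that $S^w(\cdot)$ is locally bounded at $\mu_0$. Then $S^+$, $S$, and $S^w$ are Hausdorff continuous at $\mu_0$. Moreover, $S^w$ is u.s.c. there, and so is $S$ if $S(\mu_0)$ is closed.*

*Proof.* Part (a) follows from Lemma 1.

For (b), the set $A:=S^w(\mu_0)$ is compact and $S^w$ is u.s.c. by Lemma 9(a). Thus $\sup_{z\in S^w(\mu)}\operatorname{dist}(z,A)\to0$. For $\mu$ near $\mu_0$, the functions $\operatorname{dist}(\cdot,S^+(\mu))$ are finite and $1$-Lipschitz. They tend to $0$ pointwise on $A$, hence uniformly. Therefore $d_H(T(\mu),A)\to0$ for each of the three mappings $T$, and $\operatorname{cl}T(\mu_0)=A$ by (6). If $S(\mu_0)$ is closed, it equals $A$, and $S$ inherits upper semicontinuity from $S^w$. □

The next lemma serves to obtain local boundedness on unbounded constraint sets. For related results on monotone problems, see [23].

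**Lemma 13.** *Let $F$ be $C$-pseudomonotone on $K$. If $a_1,a_2\in S^w(F,K)$ and $\|a_1\|<R<\|a_2\|$, then some weak solution has norm $R$.*

*Proof.* Suppose not, and put $K':=K\cap B(0,\|a_2\|)$. By Remark 2, the compact set $S^w(F,K')$ has no point of norm $R$. Hence $|\|z\|-R|>\sigma$ on this set for some $\sigma>0$. Choose a continuous $\pi:K'\to[a_1,a_2]$ with $\pi(z)=a_2$ for $\|z\|\le R-\sigma$ and $\pi(z)=a_1$ for $\|z\|\ge R+\sigma$.

Apply Lemma 6 on $K'$, with $\Gamma=\Sigma$, to the components $F_i(z)+(z-\pi(z))/k$. We obtain weak solutions $z_k$ of these problems such that
$$\langle F_i(z_k),\pi(z_k)-z_k\rangle\ge\|\pi(z_k)-z_k\|^2/k\qquad\forall i.$$
Their cluster points lie in $S^w(F,K')$ by Lemma 9(a), so $|\|z_k\|-R|>\sigma$ for some $k$. Then $a:=\pi(z_k)$ belongs to $\{a_1,a_2\}$ and differs from $z_k$, because the two points lie on opposite sides of the sphere. Thus $F(z_k)(a-z_k)\in\operatorname{int}C$. By (1), $F(a)(a-z_k)\in\operatorname{int}C$, contradicting $a\in S^w(F,K)$. □

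We can now prove the main continuity theorem.

**Theorem 14.** *Assume* (H).

(a) *If $F(\cdot,\mu_0)$ is semistrictly $C$-pseudomonotone on $K(\mu_0)$, then $S(\cdot)$ is l.s.c. at $\mu_0$ and $S(\mu_0)\subseteq\operatorname{cl}S^+(\mu_0)$.*

(b) *If $F(\cdot,\mu_0)$ is strictly $C$-pseudomonotone on $K(\mu_0)$, then $S^w(\cdot)$ is also l.s.c. at $\mu_0$ and $S^w(\mu_0)=\operatorname{cl}S^+(\mu_0)$.*

(c) *In addition to the hypothesis of* (b)*, suppose that one of the following holds:*

- *$K(\mu_0)$ is bounded;*
- *$S(\mu_0)$ is nonempty and bounded, and $F(\cdot,\mu)$ is $C$-pseudomonotone on $K(\mu)$ for $\mu$ near $\mu_0$.*

*Then $S^+$, $S$, and $S^w$ are Hausdorff continuous at $\mu_0$. Moreover, $S^w$ is u.s.c. there, and so is $S$ if $S(\mu_0)$ is closed.*

*Proof.* (a) Suppose that $z\ne x$ dominates $x$. By (2), $F(x,\mu_0)(x-z)\in C\setminus\{0\}$, so $x\notin S(\mu_0)$. Lemma 11(ii) therefore gives $S(\mu_0)\subseteq L$. Apply Lemma 12(a) and (6).

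(b) The same argument with (3) gives $S^w(\mu_0)\subseteq L$.

(c) By Lemma 12(b), it suffices to show that $S^w(\mu_0)\neq\emptyset$ and that $S^w$ is locally bounded. In the first case, use Lemmas 6 and 9(b).

In the second case, $S^w(\mu_0)=\operatorname{cl}S(\mu_0)$ is nonempty and lies in $\operatorname{int}B(0,R)$ for some $R$. For $\mu$ near $\mu_0$, the set $S^w(\mu)$ has a point of norm less than $R$ by (b), and none of norm $R$ by Lemma 9(a). By Lemma 13 it lies in $B(0,R)$. □

*Remark 15.* The hypotheses of [6, Theorem 16] imply those of (c) at every parameter. Thus Theorem 14 contains the lower semicontinuity assertion of that theorem and corrects its upper semicontinuity assertion. Part (a) needs no polyhedrality, boundedness, or solvability, and no monotonicity of the perturbed mappings.

The weak Minty problem is covered as well. It asks for $x\in K$ with $F(y)(x-y)\notin\operatorname{int}C$ for all $y\in K$. Under (1), every weak solution has this property. Conversely, if $F(x)(x-y)\in\operatorname{int}C$, then $F(u)(x-u)\in\operatorname{int}C$ for $u\in\,]x,y]$ near $x$. So the two solution sets coincide under (1), and Theorem 14 extends [6, Theorem 26].

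*Example 16.* (i) In Example 5, put $F_i(x,\mu)=F_i(x)+\mu$. Theorem 14(c) applies at $\mu_0=0$. The Pareto solution $3/2$ belongs to $S_\xi(0)$ only for $\xi=(1/2,1/2)$, and for this weight $S_\xi(\mu)=\{1-2\mu\}$ when $0<\mu<1$. Hence no fixed weight yields solutions converging to $3/2$ as $\mu\downarrow0$.

(ii) Let $K=[0,1]$ and $F(x,\mu)=(\mu,1)$. Part (a) applies at $0$. Since $S(0)=\{0\}$ and $S(\mu)=K$ for $\mu<0$, condition (2) does not give Hausdorff continuity.

(iii) Let $p=1$, $K=\mathbb R$, and $F(x,\mu)=x-\mu x^2$. Then $S(0)=\{0\}$ and $1/\mu\in S(\mu)$ for $\mu\neq0$. So the assumption on nearby problems cannot be dropped from the second case of (c).

On bounded sets, monotonicity can be replaced by a condition on the solutions alone.

**Theorem 17.** *Assume* (H)*, let $K(\mu_0)$ be bounded, and let $E$ be the set of determinate points. If $S(\mu_0)\subseteq\operatorname{cl}E$, then $S(\cdot)$ is l.s.c. at $\mu_0$. If $S^w(\mu_0)\subseteq\operatorname{cl}E$, then all conclusions of Theorem 14 hold. In particular, they hold if*
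$$F(z,\mu_0)(x-z)\notin C\qquad\text{for all distinct }x,z\in S^w(\mu_0).\tag{7}$$

*Proof.* Lemma 11(i) gives $\operatorname{cl}E\subseteq L$. Now use (6) and Lemmas 6, 9(b), and 12. Under (7), every weak solution is determinate with $\Gamma=\Sigma$. □

For $p=1$, condition (7) says exactly that the solution is unique.

We turn to necessary conditions. A *perturbation* of $(F,K)$ is a family satisfying (H) with $K(\mu)\equiv K$ and $F(\cdot,\mu_0)=F$. Call $(F,K)$ *lower stable* (resp., *stable*) if $S(\cdot)$ is l.s.c. (resp., Hausdorff continuous) at $\mu_0$ for every perturbation.

**Theorem 18.** *Let $F$ be any continuous mapping on $K$.*

(a) *$(F,K)$ is lower stable if and only if no point of $S(F,K)$ is removable.*

(b) *If $K$ is bounded, $(F,K)$ is stable if and only if no point of $S^w(F,K)$ is removable.*

(c) *If $K$ is bounded, $S(\cdot)$ is u.s.c. at $\mu_0$ for every perturbation if and only if $S(F,K)=S^w(F,K)$.*

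*Proof.* "If": Fix a perturbation. We claim that every $x\in K\setminus L$ is removable. There are $r>0$ and $\mu_k\to\mu_0$ such that $S^+(\mu_k)$ misses $A:=K\cap B(x,r)$. Put
$$G_i^k:=F_i(\cdot,\mu_k)+\frac1k\sum_{j=1}^pF_j(\cdot,\mu_k).$$
By Lemma 1, $S^w(G^k,K)\subseteq S^+(\mu_k)$. So for each $v\in A$ there is $y_v\in K$ such that $G^k(u)(y_v-u)\in-\operatorname{int}C$ for $u=v$, and hence for all $u\in A$ near $v$. Combining finitely many $y_v$ by a partition of unity gives a continuous $\pi_k:A\to K$ with
$$G^k(u)(\pi_k(u)-u)\in-\operatorname{int}C\qquad\forall u\in A.$$
Since $G_i^k\to F_i$ uniformly on $A$, for any $\varepsilon>0$ the map $\pi_k$ satisfies (5) when $k$ is large. This proves the claim. Parts (a) and (b) now follow from Lemma 12, and (c) from Lemma 9(a).

"Only if": Let $x\in S^w(F,K)$, say $x\in S_\xi(F,K)$, and take $\mu_0=0$. Choose $\xi^k\in\Sigma^+$ with $\xi^k\to\xi$ and define
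$$F_i(u,-1/k):=F_i(u)+f_\xi(x)-f_{\xi^k}(x).$$
This is a perturbation on $\{0\}\cup\{-1/k:k\ge1\}$, and $x\in S_{\xi^k}(-1/k)\subseteq S(-1/k)$. If $x\notin S(F,K)$, the open set $\mathbb R^n\setminus\{x\}$ shows that $S(\cdot)$ is not u.s.c. This proves (c).

Suppose now that $x$ is removable with radius $r$. Let $\pi_k$ satisfy (5) with $\varepsilon=1/k$, and let $P$ be the metric projection onto $A:=K\cap B(x,r)$. Extend the perturbation by
$$F_i(u,1/k):=F_i(u)-\frac1k\,\frac{\pi_k(Pu)-Pu}{\|\pi_k(Pu)-Pu\|}.$$
The added terms are continuous and tend to zero uniformly, so (H) holds. For $u\in A$ and all $i$ we have $\langle F_i(u,1/k),\pi_k(u)-u\rangle<0$. Therefore
$$\operatorname{dist}(x,S(1/k))\ge r,\qquad\text{while }x\in S(-1/k).$$
Thus $S(\cdot)$ is not Hausdorff continuous at $0$, and it is not l.s.c. there if $x\in S(F,K)$. □

This criterion shows that conditions (2) and (3) are exact within the pseudomonotone class.

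**Theorem 19.** *Let $F_1,\dots,F_p$ be continuous and pseudomonotone on a convex set $D$. The following are equivalent:*

(i) *$F$ is semistrictly (resp., strictly) $C$-pseudomonotone on $D$;*

(ii) *$(F,K)$ is lower stable (resp., stable) for every nonempty compact convex $K\subseteq D$;*

(iii) *$(F,K)$ is lower stable (resp., stable) for every segment $K\subseteq D$.*

*Proof.* Theorem 14 gives (i)⇒(ii), and (ii)⇒(iii) is trivial.

Assume (iii). Let $x\ne y$ satisfy $F(x)(y-x)\in C$, and put $K=[x,y]$. By pseudomonotonicity, $F(u)(y-x)\in C$ for all $u\in K$. Hence $y$ is removable, with $r=\|y-x\|/2$ and $\pi\equiv x$. By Theorem 18, $y\notin S(F,K)$ (resp., $y\notin S^w(F,K)$). On this segment, that means $F(y)(y-x)\in C\setminus\{0\}$ (resp., $F(y)(y-x)\in\operatorname{int}C$). □

If subproblems are included, no prior monotonicity assumption is needed.

**Corollary 20.** *Continuous maps $F_1,\dots,F_p$ on a convex set $D$ are all strictly pseudomonotone if and only if $((F_i)_{i\in I},K)$ is stable for every nonempty $I\subseteq\{1,\dots,p\}$ and every nonempty compact convex $K\subseteq D$.*

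*Proof.* "Only if" follows from Theorem 14. For the converse, by Theorem 19 with $p=1$, it suffices to show that each $F_i$ is pseudomonotone. Otherwise there are $x,y\in D$ with
$$\langle F_i(x),y-x\rangle>0\ge\langle F_i(y),y-x\rangle.$$
Let $w$ be the zero of $u\mapsto\langle F_i(u),y-x\rangle$ on $[x,y]$ nearest to $x$. Then $w\in S(F_i,[x,w])$, and $w$ is removable with $\pi\equiv x$. This contradicts Theorem 18(b). □

On a single polyhedron, the criterion becomes explicit for a class containing linear and convex quadratic multiobjective programs.

**Corollary 21.** *Let $K$ be polyhedral and let $F_i=\nabla\varphi_i$, where each $\varphi_i$ is convex and real analytic on $\mathbb R^n$. Put $\varphi=(\varphi_1,\dots,\varphi_p)$. Then $(F,K)$ is lower stable if and only if $\varphi(z)\ne\varphi(x)$ for all $x\in S(F,K)$ and $z\in K\setminus\{x\}$.*

*Proof.* Let $x\in S(F,K)$, $z\in K\setminus\{x\}$, and $d=z-x$. Convexity gives, componentwise,
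$$F(x)(d)\le\varphi(z)-\varphi(x)\le F(z)(d).$$
Also, $F(x)(d)\le0$ forces $F(x)(d)=0$. So if $z$ dominates $x$, then $\varphi(z)=\varphi(x)$. Sufficiency follows from Lemmas 11(ii) and 12(a).

Conversely, let $\varphi(z)=\varphi(x)$. Then $F(x)(d)=0$, so $\varphi$ is constant on $[x,z]$ by convexity and on $x+\mathbb Rd$ by analyticity. For all $u\in\mathbb R^n$, $t\in\mathbb R$, and $s\in\,]0,1[$, it follows that
$$\varphi((1-s)u+sx+td)\le(1-s)\varphi(u)+s\varphi(x).$$
Letting $s\downarrow0$ gives $\varphi(u+td)\le\varphi(u)$ for all $t$, whence $F(u)(d)=0$.

Any constraint $\langle a,\cdot\rangle\le b$ of $K$ with $\langle a,d\rangle>0$ holds strictly at $x+d/2$. Hence $\pi(u):=u+d/2$ lies in $K$ for all $u\in K$ near $x$. Thus $x$ is removable, and Theorem 18(a) applies. □

## 4. Gap Functions and Error Bounds

Put $\ell(x,v):=\min_i\langle F_i(x),v\rangle$. For $\alpha>0$, the regularized gap functions of [16, 17] and of [15] are, respectively,
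$$g_\alpha(x):=\sup_{y\in K}\Big\{\ell(x,x-y)-\frac\alpha2\|x-y\|^2\Big\},$$
$$\phi_\alpha(x):=\min_{\xi\in\Sigma}\max_{y\in K}\Big\{\langle f_\xi(x),x-y\rangle-\frac\alpha2\|x-y\|^2\Big\}.$$
Since $g_\alpha\le\phi_\alpha$, every error bound in terms of $g_\alpha$ also holds for $\phi_\alpha$.

**Definition 22.** For $c>0$, the mapping $F$ has property $(\mathrm P_c)$ on $D$ if, for all $x,y\in D$,
$$\ell(x,y-x)>0\ \Longrightarrow\ \ell(y,y-x)\ge c\|y-x\|^2.$$

This holds whenever every $F_i$ is strongly pseudomonotone with modulus $c$. An inequality like (8) below is a hypothesis in [6, Lemma 20]. Here it is a conclusion.

**Lemma 23.** *If $F$ has property $(\mathrm P_c)$ on $K$, then for every $x\in K$ there is $z\in S^w(F,K)$ with*
$$\ell(x,x-z)\ge c\|x-z\|^2.\tag{8}$$

*Proof.* Let $R>\|F_1(x)\|/c$ and $K':=K\cap B(x,R)$. Apply Lemma 6 on $K'$, with $\Gamma=\Sigma$ and $\pi\equiv x$, to the components $F_i(u)+(u-x)/k$. This gives weak solutions $z_k$ of these problems with
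$$\ell(z_k,x-z_k)\ge\|x-z_k\|^2/k.$$
Either $z_k=x$ or $(\mathrm P_c)$ applies. In both cases $z_k$ satisfies (8). A cluster point $z$ satisfies (8) too, and it lies in $S^w(F,K')$ by Lemma 9(a). By (8), $\|x-z\|\le\|F_1(x)\|/c<R$. Hence $z\in S^w(F,K)$ by Remark 2. □

For $c>0$ define
$$\kappa_\alpha(c):=\max_{0\le\tau\le1}\Big(c\tau-\frac\alpha2\tau^2\Big)=\begin{cases}c-\alpha/2,&\alpha\le c,\\ c^2/(2\alpha),&\alpha\ge c.\end{cases}$$
This function is positive and strictly increasing in $c$.

**Theorem 24.** *Let $F$ be continuous on a convex set $D$, and fix $c,\alpha>0$. The following are equivalent:*

(i) *$F$ has property $(\mathrm P_c)$ on $D$;*

(ii) *for every nonempty closed convex $K\subseteq D$, the set $S^w(F,K)$ is nonempty and*
$$\operatorname{dist}(x,S^w(F,K))\le\sqrt{g_\alpha(x)/\kappa_\alpha(c)}\qquad\forall x\in K;\tag{9}$$

(iii) *inequality* (9) *holds for every segment $K\subseteq D$.*

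*Proof.* (i)⇒(ii): Take $z$ from Lemma 23. The points $y=x+\tau(z-x)$, $0\le\tau\le1$, give $g_\alpha(x)\ge\kappa_\alpha(c)\|x-z\|^2$.

(ii)⇒(iii) is trivial.

(iii)⇒(i): Let $d=y-x$, $x_t=x+td$, and $b(t)=\ell(x_t,d)$, and suppose that $b(0)>0$. Consider $t\in\,]0,1]$ with $b>0$ on $[0,t]$. On $K=[x,x_t]$ the only weak solution is $x$, and
$$g_\alpha(x_t)=\max_{0\le\tau\le1}\Big\{\tau t\,b(t)-\frac\alpha2\tau^2t^2\|d\|^2\Big\}=t^2\|d\|^2\,\kappa_\alpha\Big(\frac{b(t)}{t\|d\|^2}\Big).$$
Since $\kappa_\alpha$ is strictly increasing, (9) yields $b(t)\ge ct\|d\|^2$. If $b$ had a first zero $t_0\in\,]0,1]$, letting $t\uparrow t_0$ would give $0\ge ct_0\|d\|^2$, which is false. So we may take $t=1$, and $(\mathrm P_c)$ follows. □

*Remark 25.* Theorem 24 contains [6, Theorems 31, 34, and 38]. It needs neither a common solution nor a condition on weighted sums, and it allows every $\alpha>0$ instead of $\alpha<2c$. For $\alpha>c$, the constant $\kappa_\alpha(c)$ exceeds the constant $c-\alpha/2$ used there. Equality holds in (9) for $F_i(x)=cx$ on $[0,1]$. In Example 5, (9) holds with $c=1/4$, although none of those three theorems applies.

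Finally, we give a quantitative form of Theorem 14.

**Theorem 26.** *Let every $F_i$ be strongly pseudomonotone on $K$ with modulus $c$. Let $G=(G_1,\dots,G_p)$ be any continuous mapping on a nonempty closed convex set $K'$. Put $\delta:=d_H(K,K')$, $M:=\max_i\sup_{K'}\|G_i\|$, and*
$$\varepsilon:=\max_i\sup\{\|F_i(x)-G_i(x')\|:x\in K,\ x'\in K',\ \|x-x'\|\le\delta\}.$$
*Suppose that $\rho:=\delta+\varepsilon/c+\sqrt{2M\delta/c}$ is finite, where $M\delta:=0$ if $\delta=0$. Then both Pareto solution sets are nonempty and*
$$d_H\big(S(F,K),S(G,K')\big)\le\rho.$$
*The same holds for $S^+$ and $S^w$.*

*Proof.* We use twice the fact that, for $r\ge0$,
$$cr^2\le\varepsilon r+2M\delta\ \Longrightarrow\ r\le\rho-\delta.\tag{10}$$
By Lemma 23 and Theorem 14(b), $S^w(F,K)=\operatorname{cl}S^+(F,K)\neq\emptyset$.

First let $x\in S^w(F,K)$, and choose $x'\in K'$ with $\|x-x'\|\le\delta$. Apply Lemma 6 to $G$ on $K'\cap B(x,\rho+1)$, with $\pi\equiv x'$ and $\Gamma=(1-1/k)\Sigma+e/k$. This gives proper solutions $z_k'$ of the truncated problem. Along a subsequence they converge to some $z'\in K'$ with $G(z')(x'-z')\in C$.

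Choose $z\in K$ with $\|z-z'\|\le\delta$, and put $r=\|z-x\|$. Since $x$ is a weak solution, $\langle F_i(x),z-x\rangle\ge0$ for some $i$. Hence
$$cr^2\le\langle F_i(z),z-x\rangle\le\varepsilon r+2M\delta+\langle G_i(z'),z'-x'\rangle\le\varepsilon r+2M\delta.$$
By (10), $\|z'-x\|\le\rho$. By Remark 2, the subsequence eventually lies in $S^+(G,K')$. Thus $\operatorname{dist}(x,S^+(G,K'))\le\rho$.

Next let $x'\in S^w(G,K')$. Choose $x\in K$ with $\|x-x'\|\le\delta$, take $z$ from Lemma 23, and choose $z'\in K'$ with $\|z-z'\|\le\delta$. For some $i$ we have $\langle G_i(x'),x'-z'\rangle\le0$. With $r=\|x-z\|$, inequality (8) gives
$$cr^2\le\langle F_i(x),x-z\rangle\le\varepsilon r+2M\delta+\langle G_i(x'),x'-z'\rangle\le\varepsilon r+2M\delta.$$
So $\operatorname{dist}(x',S^+(F,K))\le\|x'-z\|\le\rho$. The two estimates and Lemma 1 prove all the assertions. □

*Example 27.* Let $p=1$. For $K=K'=\mathbb R$, $F(x)=cx$, and $G(x)=cx-\varepsilon$, the estimate is an equality. So the factor $1/c$ is optimal.

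The exponent $1/2$ is optimal too, as is well known for metric projections. In $\mathbb R^2$, let $F(x)=G(x)=x$ and, for $0<s\le1/2$, let
$$K=[(0,1),(s,1)],\qquad K'=[(0,1),(s,1-2s^2)].$$
The solutions are $(0,1)$ and $(s,1-2s^2)$. Their distance is at least $s$, while $\varepsilon\le\delta\le2s^2$.

## 5. Conclusions

Letting the scalarization weight vary gives a domination property for every continuous VVI on a compact convex set. From it we obtained lower semicontinuity of the Pareto solution mapping under condition (2), and Hausdorff continuity under condition (3) together with either alternative of Theorem 14(c). For pseudomonotone components, these conditions characterize lower stability and stability on all compact convex subsets. They are not claimed to be necessary on an individual constraint set, where the exact criteria are those of Theorem 18. Property $(\mathrm P_c)$ characterizes the error bound (9) on all closed convex subsets. All results concern finite-dimensional problems ordered by the nonnegative orthant.

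## References

[1] F. Giannessi, "Theorems of alternative, quadratic programs and complementarity problems," in *Variational Inequalities and Complementarity Problems*, pp. 151–186, Wiley, 1980.

[2] Y. H. Cheng and D. L. Zhu, "Global stability results for the weak vector variational inequality," *J. Global Optim.*, vol. 32, pp. 543–550, 2005.

[3] X. H. Gong and J. C. Yao, "Lower semicontinuity of the set of efficient solutions for generalized systems," *J. Optim. Theory Appl.*, vol. 138, pp. 197–205, 2008.

[4] C. R. Chen and S. J. Li, "Semicontinuity results on parametric vector variational inequalities with polyhedral constraint sets," *J. Optim. Theory Appl.*, vol. 158, pp. 97–108, 2013.

[5] X. Wang and N.-J. Huang, "Stability analysis for set-valued vector mixed variational inequalities in real reflexive Banach spaces," *J. Ind. Manag. Optim.*, vol. 9, pp. 57–74, 2013.

[6] X. Zuo, H.-Z. Wei, and C.-R. Chen, "Continuity results and error bounds on pseudomonotone vector variational inequalities via scalarization," *J. Funct. Spaces*, Article ID 7297854, 2016.

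[7] S. J. Li and Z. M. Fang, "Lower semicontinuity of the solution mappings to a parametric generalized Ky Fan inequality," *J. Optim. Theory Appl.*, vol. 147, pp. 507–515, 2010.

[8] S. J. Li, H. M. Liu, Y. Zhang, and Z. M. Fang, "Continuity of the solution mappings to parametric generalized strong vector equilibrium problems," *J. Global Optim.*, vol. 55, pp. 597–610, 2013.

[9] Z.-Y. Peng and J.-W. Peng, "Density and upper semicontinuity of strong solutions for parametric generalized system," *Taiwanese J. Math.*, vol. 18, pp. 1941–1955, 2014.

[10] M. M. Wong, "Lower semicontinuity of the solution map to a parametric vector variational inequality," *J. Global Optim.*, vol. 46, pp. 435–446, 2010.

[11] R.-Y. Zhong and N.-J. Huang, "Lower semicontinuity for parametric weak vector variational inequalities in reflexive Banach spaces," *J. Optim. Theory Appl.*, vol. 150, pp. 317–326, 2011.

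[12] T. Negishi, "Welfare economics and existence of an equilibrium for a competitive economy," *Metroeconomica*, vol. 12, pp. 92–97, 1960.

[13] E. M. Bednarczuk, "A note on lower semicontinuity of minimal points," *Nonlinear Anal.*, vol. 50, pp. 285–297, 2002.

[14] M. I. Henig, "Proper efficiency with respect to cones," *J. Optim. Theory Appl.*, vol. 36, pp. 387–407, 1982.

[15] C. Charitha and J. Dutta, "Regularized gap functions and error bounds for vector variational inequalities," *Pac. J. Optim.*, vol. 6, pp. 497–510, 2010.

[16] C. Charitha, J. Dutta, and C. S. Lalitha, "Gap functions for vector variational inequalities," *Optimization*, vol. 64, pp. 1499–1520, 2015.

[17] X.-K. Sun and Y. Chai, "Gap functions and error bounds for generalized vector variational inequalities," *Optim. Lett.*, vol. 8, pp. 1663–1673, 2014.

[18] G. M. Lee, D. S. Kim, B. S. Lee, and N. D. Yen, "Vector variational inequality as a tool for studying vector optimization problems," *Nonlinear Anal.*, vol. 34, pp. 745–765, 1998.

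[19] E. M. Bednarczuk, "Strong pseudomonotonicity, sharp efficiency and stability for parametric vector equilibria," *ESAIM Proc.*, vol. 17, pp. 9–18, 2007.

[20] S. Karamardian and S. Schaible, "Seven kinds of monotone maps," *J. Optim. Theory Appl.*, vol. 66, pp. 37–46, 1990.

[21] M. Bianchi, N. Hadjisavvas, and S. Schaible, "Vector equilibrium problems with generalized monotone bifunctions," *J. Optim. Theory Appl.*, vol. 92, pp. 527–542, 1997.

[22] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, pp. 271–310, 1966.

[23] V. T. Hieu, "Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities," arXiv:1804.01078, 2018.
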